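# A one-substitution proof of the formulas for subspace intersections of a second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friberg's theorem gives six explicit formulas, in primal and dual form, for the intersection of a single second-order cone with a hyperplane through the origin. All six are derived here, with one misprint corrected, by substituting a linear equation into the inequality that defines the cone. The proof uses no auxiliary results beyond the existence of an orthonormal basis and the Pythagorean theorem. The same substitution represents the intersection of a single second-order cone with any linear subspace.

*Keywords:* Second-order cones; subspace intersection; facial reduction; conic optimization.

## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a non-empty, closed, convex cone with dual cone $\mathcal K^*$. Data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ define the conic problems

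$$\inf_x\ \{c^Tx : Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\sup_{s,y}\ \{b^Ty : c-A^Ty=s,\ s\in\mathcal K^*\}.\tag{D}$$

If $z^Tx=0$ holds on the feasible set of (P), then $\mathcal K$ can be replaced by $\mathcal K\cap z^\perp$. The same applies to $s$ and $\mathcal K^*$ in (D). Facial reduction [2] takes such steps when the intersection is a face, and the subspace reduction of Friberg [3] drops this restriction. The new cone must then be written in a form that a solver accepts. The main theorem of [3] does this for every hyperplane intersection of one second-order cone.

The proof in [3] rests on rules for eliminating zero entries and scaled duplicates, on orthogonal invariance, and on Householder matrices [3, Propositions 6–10]. It derives the primal formulas in five cases, and then obtains the dual formulas through three further transformation matrices.

The qualitative picture is classical. It corresponds to the division of subspaces into spacelike, lightlike and timelike ones [6, Chapter 5], a theory applied to cones in [1, Lemma 9]. The shortest direct argument known to me is that of La Piana and Müller-Hermes [4, Lemma 2.3]. They reduce to hyperplanes, set aside the case of a ray, note that the base of the cone is cut in a ball, and build an isomorphism from a basis adapted to that ball. Their statement needs neither a test for the cases nor formulas for the maps, and these are not given. Oh et al. [5, Appendix A] describe affine slices in an orthogonal frame built from the projected cone axis.

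This paper proves Friberg's theorem in full from the single equivalence (2) below. The coordinates used are those produced by the Householder matrix in [3], and (2) is a homogeneous form of the ball observation in [4], so neither idea is claimed as new. The simplification is that, in these coordinates, the case test, the primal formulas and the dual formulas are all read from one line.

## 2. Preliminaries

The Euclidean norm is written $\|\cdot\|$, and $x_{2:n}$ is the vector $x$ without its first entry. The *quadratic cone* is

$$\mathcal Q^n=\{x\in\mathbb R^n : x_1\ge0,\ \|x_{2:n}\|^2\le x_1^2\}.$$

Empty vectors and matrix blocks are allowed, so $\mathcal Q^1=\mathbb R_+$. The orthogonal complement of a vector $z$ or subspace $\mathcal Z$ is denoted $z^\perp$ or $\mathcal Z^\perp$.

Let $\Omega$ be the class of finite Cartesian products of quadratic cones and cones $\{0\}$. The following is [3, Definition 1] for this class.

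**Definition 1.** *A cone $\mathcal C\subseteq\mathbb R^n$ is $\Omega$-representable in* (P) *if $\mathcal C=H\hat{\mathcal K}$, and $\Omega$-representable in* (D) *if $\mathcal C=\{x: H^Tx\in\hat{\mathcal K}\}$, for some $\hat{\mathcal K}\in\Omega$ and some $H\in\mathbb R^{n\times q}$ with $1\le q\le n$.*

## 3. Intersections of the quadratic cone

The theorem below is [3, Theorem 1]. There, $V$ is taken from a Householder matrix $(u,V)$, which is one of the choices allowed here.

**Theorem 1.** *Let $z=(z_1,\lambda^T)^T\in\mathbb R^n$ be nonzero. If $\lambda\ne0$, put $u=\lambda/\|\lambda\|$ and $\alpha=-z_1/\|\lambda\|$, and choose any $V$ for which the square matrix $(u,V)$ is orthogonal. If moreover $\alpha^2<1$, put $\sigma=\sqrt{1-\alpha^2}$. Then $\mathcal Q^n\cap z^\perp$ is $\Omega$-representable in* (P) *by:*

1. $\mathcal Q^n\cap z^\perp=\{0\}^n$, *if* $z_1^2>\|\lambda\|^2$;

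2. $\mathcal Q^n\cap z^\perp=\begin{pmatrix}1\\ \alpha u\end{pmatrix}\mathbb R_+$, *if* $z_1^2=\|\lambda\|^2$;

3. $\mathcal Q^n\cap z^\perp=\begin{pmatrix}1/\sigma&0\\ \alpha u/\sigma&V\end{pmatrix}\mathcal Q^{n-1}$, *if* $z_1^2<\|\lambda\|^2$,

*and in* (D) *by:*

4. $x\in\mathcal Q^n\cap z^\perp\iff x\in\{0\}^n$, *if* $z_1^2>\|\lambda\|^2$;

5. $x\in\mathcal Q^n\cap z^\perp\iff\begin{pmatrix}1&0\\0&V^T\\-\alpha&u^T\end{pmatrix}x\in\mathbb R_+\times\{0\}^{n-1}$, *if* $z_1^2=\|\lambda\|^2$;

6. $x\in\mathcal Q^n\cap z^\perp\iff\begin{pmatrix}\sigma&0\\0&V^T\\-\alpha&u^T\end{pmatrix}x\in\mathcal Q^{n-1}\times\{0\}$, *if* $z_1^2<\|\lambda\|^2$.

*Proof.* If $\lambda=0$, then $z^Tx=0$ means $x_1=0$, which leaves only the origin of $\mathcal Q^n$. Otherwise, use on $\mathbb R^n$ the orthonormal coordinates $t=x_1$, $p=u^Tx_{2:n}$ and $w=V^Tx_{2:n}$, so that

$$x=\begin{pmatrix}t\\ up+Vw\end{pmatrix}.\tag{1}$$

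The hyperplane is $p=\alpha t$, and the cone is $t\ge0$, $p^2+\|w\|^2\le t^2$. Substitution gives

$$x\in\mathcal Q^n\cap z^\perp\iff p=\alpha t,\quad t\ge0,\quad \|w\|^2\le(1-\alpha^2)\,t^2.\tag{2}$$

- For $\alpha^2>1$, the right side of (2) says that $t$, $w$ and $p$ vanish. This is statements 1 and 4.
- For $\alpha^2=1$, it says $(t,\,w,\,p-\alpha t)\in\mathbb R_+\times\{0\}^{n-1}$. This is statement 5, and putting $p=\alpha t$, $w=0$ in (1) gives statement 2.
- For $\alpha^2<1$, it says $(\sigma t,\,w,\,p-\alpha t)\in\mathcal Q^{n-1}\times\{0\}$. This is statement 6. Putting $p=\alpha t$ in (1) writes $x$ as the matrix of statement 3 times $(\sigma t,w)$, which ranges over $\mathcal Q^{n-1}$. This is statement 3. ∎

In the manuscript version of [3], the last row in statement 6 has $\lambda^T/\|\lambda\|^2$ in place of $u^T=\lambda^T/\|\lambda\|$. This is a misprint, since the proof given there also yields $u^T$. The printed row fails for $z=(-1,2,0)^T$: it maps the point $(2,1,0)^T\in\mathcal Q^3\cap z^\perp$ to $-1/2$ rather than $0$.

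### 3.1. Several hyperplanes at once

Nothing in (2) depends on $p$ being a scalar. Any number of hyperplanes can therefore be handled in one step.

**Theorem 2.** *Let $\mathcal Z\subseteq\mathbb R^n$ be the column space of $\begin{pmatrix}a^T\\ \Lambda\end{pmatrix}$, where $a\in\mathbb R^k$ and $\Lambda\in\mathbb R^{(n-1)\times k}$ has rank $r$. Choose an orthogonal matrix $(U,V)$ such that the $r$ columns of $U$ span the column space of $\Lambda$, and put $R=U^T\Lambda$. The system $R^T\alpha=-a$ has at most one solution $\alpha\in\mathbb R^r$, and $\mathcal C=\mathcal Q^n\cap\mathcal Z^\perp$ is $\Omega$-representable in* (P) *and* (D) *as follows.*

1. *If there is no solution, or if $\|\alpha\|>1$, then $\mathcal C=\{0\}^n$.*

2. *If $\|\alpha\|=1$, then*

$$\mathcal C=\begin{pmatrix}1\\U\alpha\end{pmatrix}\mathbb R_+=\left\{x:\begin{pmatrix}1&0\\0&V^T\\-\alpha&U^T\end{pmatrix}x\in\mathbb R_+\times\{0\}^{n-1}\right\}.$$

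3. *If $\|\alpha\|<1$, then, with $\sigma=\sqrt{1-\|\alpha\|^2}$,*

$$\mathcal C=\begin{pmatrix}1/\sigma&0\\U\alpha/\sigma&V\end{pmatrix}\mathcal Q^{n-r}=\left\{x:\begin{pmatrix}\sigma&0\\0&V^T\\-\alpha&U^T\end{pmatrix}x\in\mathcal Q^{n-r}\times\{0\}^r\right\}.$$

*Proof.* Since $\Lambda=UR$ has rank $r$, the matrix $R^T$ is injective, so there is at most one solution. Write $x_1=t$ and $x_{2:n}=Up+Vw$, where $p=U^Tx_{2:n}$ and $w=V^Tx_{2:n}$. Then $\mathcal Z^\perp$ is given by $at+R^Tp=0$.

If there is no solution, this equation forces $t=0$, as otherwise $p/t$ would be one. Hence $\mathcal C=\{0\}^n$.

If $\alpha$ is a solution, the equation becomes $R^T(p-\alpha t)=0$, that is, $p=\alpha t$. Substituting into $\|p\|^2+\|w\|^2\le t^2$ gives (2) for $\mathcal C$, with $\|\alpha\|^2$ in place of $\alpha^2$. In the three cases $\|\alpha\|>1$, $\|\alpha\|=1$ and $\|\alpha\|<1$, its right side says, respectively,

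$$x=0,\qquad (t,w,p-\alpha t)\in\mathbb R_+\times\{0\}^{n-1},\qquad(\sigma t,w,p-\alpha t)\in\mathcal Q^{n-r}\times\{0\}^r.$$

These are the representations in (D). Those in (P) follow from $x_{2:n}=U\alpha t+Vw$. ∎

The case $a=0$ has $\alpha=0$ and $\sigma=1$. With $(U,V)$ taken from a pivoted QR-decomposition of $\Lambda$, it is [3, Theorem 2].

For $n\ge2$, the rotated quadratic cone is $W\mathcal Q^n$, where $W$ is the symmetric orthogonal matrix replacing $(x_1,x_2)$ by $(x_1+x_2,\,x_1-x_2)/\sqrt2$. A point $x$ lies in $(W\mathcal Q^n)\cap\mathcal Z^\perp$ exactly when $Wx\in\mathcal Q^n\cap(W\mathcal Z)^\perp$. Its representations are thus obtained by applying Theorem 2 to $W\mathcal Z$, and multiplying by $W$ on the left in (P) and on the right in (D).

## 4. Final comments

Compared with [3], the proof of Theorem 1 needs no elimination rules, no construction of a reflection, no separate case $z_1=0$, and no second derivation for (D).

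Compared with [4], it needs no prior division into rays and intersections that meet the interior, no passage to a base and back, and no induction over hyperplanes. The facts on which that argument relies follow from (2) instead: setting $t=1$ shows the section of the base to be empty, a point, or a ball with center $\alpha u$ and radius $\sigma$.

All results here concern a single cone. The question raised in [3], of representing intersections of Cartesian products of cones, is not addressed.
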